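# Block ILU(0) for discontinuous Galerkin advection: convergence on triangles and exponential instability on hexagons

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze block incomplete LU (ILU) factorizations for implicit upwind discontinuous Galerkin discretizations of two-dimensional advection, and show that their stability depends on the element shape. On a triangulation with no three pairwise adjacent elements, the ILU(0) iteration converges for every polynomial degree, time step and ordering, provided the velocity is divergence-free and crosses each edge in one direction. For constant velocity, quasi-uniform shape-regular meshes and CFL number at least 2, the iteration count is at most proportional to the CFL number, up to a logarithm, uniformly in the degree.

Hexagonal meshes behave differently. On an $n\times n$ mesh in the natural ordering, for an open set of constant velocities and any sufficiently large fixed CFL number, the inverse of the ILU(0) preconditioner grows exponentially in $n$. For some right-hand side, preconditioned GMRES then needs at least $cn$ iterations to halve the residual, although block Jacobi converges at a rate independent of $n$. We prove this on the regular hexagonal mesh for degrees 1 and 2, and on a suitable lattice Voronoi mesh for each degree $p\ge1$. On squares the ILU(0) factors are stable, but for $p\ge1$ every sufficiently high level of fill has the same instability for suitable velocities and time steps.

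## 1. Introduction

Implicit time integration of a discontinuous Galerkin (DG) discretization requires the solution of large block-sparse linear systems. A standard solver is GMRES preconditioned by block ILU(0) [3, 14]. Because DG methods impose no continuity between elements, they can be used on arbitrary polygonal meshes, and it is natural to ask which element shapes suit this solver.

Pazner and Persson [13] compared triangles, squares and hexagons. They analyzed the block Jacobi method by von Neumann analysis and studied ILU(0) experimentally. Most of their tests favored squares and polygons over triangles. Their high-order tests used small CFL numbers, and their large unstructured tests used piecewise constants.

The classical theory of incomplete factorizations covers M-matrices [11] and H-matrices [10]. It applies to upwind advection with piecewise constants, but these structures are generally lost at higher degree. Elman [5] showed that the triangular solves can be unstable for finite difference discretizations of convection-diffusion, and Chow and Saad [2] documented such failures for indefinite matrices. Elsner and Mehrmann [6] analyzed block relaxation for matrices arising from the Euler equations. Muralikrishnan, Tran and Bui-Thanh [12] proved convergence of an element-by-element iteration for hybridized DG, with iteration estimates that depend on the degree. We know of no earlier convergence or instability theorem for block ILU applied to high-order upwind DG, apart from cases where the factorization is exact.

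In this work we prove such theorems for all three shapes.

- **Triangles (Theorem 1).** If no three elements are pairwise adjacent and a divergence-free flow crosses each edge one way, the ILU(0) iteration converges for every ordering. For piecewise constant velocities, under conditions on the element transit times, we obtain an explicit rate that is independent of the degree.
- **Hexagons (Theorem 6).** With the natural ordering, suitable constant velocities and large time steps, ILU(0) is exponentially unstable and GMRES stagnates. This occurs on the regular mesh for $p=1,2$, and on some lattice Voronoi mesh for every $p\ge1$.
- **Squares (Theorem 7).** The ILU(0) factors are stable. Nevertheless, for every $p\ge1$ the stationary iteration can amplify errors exponentially, and adding fill can make the factors unstable.

The advantage of polygons observed in [13] can therefore be reversed, by a factor that is unbounded under mesh refinement. The negative results concern an ordering that runs against the flow along each row. A downwind ordering, when one exists, makes ILU(0) exact. None exists in general for periodic or recirculating flows, or for subsonic systems.

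Section 2 describes the discretization and the solvers, and Section 3 contains the analysis. Section 4 gives an explicit example and consequences for the Euler equations. Section 5 lists open questions.

## 2. Numerical methods

### 2.1. The discontinuous Galerkin formulation

A backward Euler step of length $k$ for the advection equation takes the form
$$
su+\beta\cdot\nabla u=sf,\qquad s=1/k. \tag{2.1}
$$
The domain is a flat torus, or a polygon with zero inflow data. The mesh consists of convex polygons meeting edge to edge, with at most one common edge between two elements.

The velocity $\beta$ is $C^1$ and divergence-free on each closed element, and has continuous normal component. We assume throughout that **$\beta\cdot\mathbf n$ does not change sign along any edge**. Examples are constant velocities and curls of continuous piecewise linear stream functions.

On an element $K$, let $(\cdot,\cdot)$ be the $L^2$ product. Let $\langle\cdot,\cdot\rangle_-$ and $\langle\cdot,\cdot\rangle_+$ be the products on its inflow and outflow edges, with weight $|\beta\cdot\mathbf n|$. On the space $\mathbb P_p$ of polynomials of total degree at most $p$, define
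$$
\begin{aligned}
D_K(u,v)&=s(u,v)+(\beta\cdot\nabla u,v)+\langle u,v\rangle_-\\
&=s(u,v)-(u,\beta\cdot\nabla v)+\langle u,v\rangle_+ .
\end{aligned}\tag{2.2}
$$
The DG solution satisfies $D_K(u_h,v)-\langle u_h^{\rm up},v\rangle_-=s(f,v)$ for all $K$ and $v\in\mathbb P_p$, where $u_h^{\rm up}$ is the upstream trace.

We use orthonormal bases, so vector norms are $L^2$ norms. After numbering the elements, we write the system as
$$
Au_h=b,\qquad A=D-L-U,
$$
where $D$ is block diagonal and $L$, $U$ are strictly block lower and upper triangular.

Averaging the two lines of (2.2) gives
$$
D_K(u,u)=s\|u\|^2+\tfrac12\|u\|_-^2+\tfrac12\|u\|_+^2. \tag{2.3}
$$
By the Cauchy–Schwarz inequality, the Hermitian part of $A$ is at least $s$. This remains true if the off-diagonal blocks are multiplied by complex numbers of modulus at most one. In particular,
$$
\|A^{-1}\|,\ \|(D-L)^{-1}\|,\ \|(D-U)^{-1}\|\le k. \tag{2.4}
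$$

### 2.2. Element transfer operators

Given inflow data $g$ on $K$, let $u=R_Kg$ solve $D_K(u,v)=\langle g,v\rangle_-$ for all $v\in\mathbb P_p$. Let $S_Kg$ be the outflow trace of $u$. Equation (2.3) gives the usual energy identity [8, 9],
$$
\mathcal E_K(g):=\|g\|_-^2-\|S_Kg\|_+^2=2s\|u\|^2+\|u-g\|_-^2. \tag{2.5}
$$
For $s>0$, this is positive whenever $g\neq0$. Since $S_K$ has finite rank,
$$
\gamma:=\max_K\|S_K\|<1 .
$$
By (2.2), $S_K^*$ is the transfer operator for the velocity $-\beta$.

If $\beta$ is constant and nonzero, these operators also exist at $s=0$. Indeed, $D_Ku=0$ forces the inflow trace of $u$ to vanish. Testing with $\beta\cdot\nabla u$ then gives $\beta\cdot\nabla u=0$, so $u=0$.

### 2.3. Linear solvers

A block Jacobi step applies the operators $S_K$ to the edge traces of the error, and so contracts them by the factor $\gamma$. For constant $\beta$ on a mesh of translates of one element, $\gamma$ does not depend on the number of elements.

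The block ILU factorization with a given pattern is
$$
P=(\tilde D-\tilde L)\tilde D^{-1}(\tilde D-\tilde U).
$$
Here $\tilde D$ is block diagonal and invertible, $\tilde L$ and $\tilde U$ are strictly triangular and supported on the pattern, and $P=A$ on the pattern. These conditions determine the factors recursively, so they are unique [16].

For ILU(0), the pattern consists of the diagonal and the pairs of adjacent elements. For ILU($\ell$), it also contains the pairs joined by a path of at most $\ell+1$ steps whose intermediate elements precede both ends.

With $N=P-A$, the *ILU iteration* is
$$
Pu^{(j+1)}=Nu^{(j)}+b,\qquad u^{(0)}=0 .
$$
After $j$ steps from a zero initial guess, preconditioned GMRES has residual $q(AP^{-1})b$, where $\deg q\le j$ and $q(0)=1$. This holds for left or right preconditioning, with or without restarts. Unrestarted right-preconditioned GMRES minimizes this residual, so it does at least as well as the ILU iteration.

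## 3. ILU analysis

### 3.1. Triangular meshes

**Theorem 1.** *Suppose the mesh consists of triangles, no three of which are pairwise adjacent. Let $p\ge0$, $k>0$ and the ordering be arbitrary.*

*(a) Block ILU(0) exists, and its iteration matrix $P^{-1}N$ has spectral radius at most $\gamma<1$.*

*(b) Suppose also that $\beta$ is constant and nonzero on each element. Assume that almost every streamline crosses each element in time at most $k/2$, and takes time at least $\tau>0$ to cross any $m$ consecutive elements. With $\nu=m^2+mk/\tau$,*
$$
\|u_h-u^{(j)}\|\le 500\,\nu^2\Big(1+\frac1{28\nu}\Big)^{-j}\|f\| .
$$

In a planar triangulation, the adjacency condition excludes exactly the interior vertices of degree three. It holds if all angles are less than $120^\circ$.

For a constant unit velocity, let $h$ be the largest element diameter and suppose $k\ge2h$. On quasi-uniform shape-regular meshes, we can take $\tau=h$ with $m$ bounded. The error then falls below $\mathrm{tol}\cdot\|f\|$ after
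$$
O\Big(\frac kh\log\frac{k}{h\,\mathrm{tol}}\Big)
$$
iterations, uniformly in the degree, the ordering and the number of elements.

The proof rests on the fact that a triangle has at most one inflow edge or at most one outflow edge. This distinction is familiar from DG error analysis [4, 15]. We first use it to obtain a local estimate without inverse inequalities.

Under the assumptions of (b), choose area-preserving affine coordinates on $K$ in which $\beta\cdot\nabla=\partial_x$. The inflow and outflow boundaries are both parametrized by $y$, with measure $dy$, so functions on them can be compared. Let $T(y)$ be the transit time. By assumption, $sT\le\frac12$.

**Lemma 2.** *For every $p$ and $g$,*
$$
\|S_Kg-g\|^2\le3\,\mathcal E_K(g),\qquad s\int T|g|^2\,dy\le3\,\mathcal E_K(g).
$$

*Proof.* We may take $g$ real. Write $u=R_Kg$ and $\mathcal E=\mathcal E_K(g)$, and let $u_\pm(y)$ be the traces of $u$.

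Suppose first that there is one inflow edge, $x=x_-(y)$. Then $\lambda=x-x_-(y)$ is affine and nonnegative on $K$. The function $\lambda\,\partial_xu$ belongs to $\mathbb P_p$ and vanishes on the inflow edge. Testing with it gives
$$
s(u,\lambda\,\partial_xu)=-\|\lambda^{1/2}\partial_xu\|^2\le0 .
$$
Consequently
$$
s\int Tu_+^2\,dy=s\int_K\partial_x(\lambda u^2)\le s\|u\|^2\le\tfrac12\mathcal E. \tag{3.1}
$$
The function $u-u_-(y)$ also belongs to $\mathbb P_p$ and vanishes on the inflow edge. Testing with it gives
$$
\|u_+-u_-\|^2=2s(u,u_--u)\le\frac s2\int Tu_-^2\,dy\le s\int Tu_+^2\,dy+\tfrac12\|u_+-u_-\|^2 .
$$
Hence $\|u_+-u_-\|^2\le2s\|u\|^2$, and (2.5) yields
$$
\|u_+-g\|^2\le2\mathcal E. \tag{3.2}
$$
Finally, $s\int Tg^2\le2s\int Tu_+^2+\|u_+-g\|^2\le3\mathcal E$.

Otherwise there is one outflow edge, and the first case applies to $S_K^*$. Put $g'=S_K^*S_Kg$ and $\mathcal E'=\|S_Kg\|^2-\|g'\|^2$. Expanding the square shows that
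$$
\mathcal E'+\|g-g'\|^2=\mathcal E .
$$
Applying (3.1) and (3.2) to the reversed flow with data $S_Kg$ gives $s\int Tg'^2\le\mathcal E'/2$ and $\|g'-S_Kg\|^2\le2\mathcal E'$. Therefore
$$
\|S_Kg-g\|\le\sqrt{2\mathcal E'}+\|g-g'\|\le\sqrt{3\mathcal E},\qquad s\int Tg^2\le\mathcal E'+\|g-g'\|^2=\mathcal E .\qquad\square
$$

Let $\Gamma$ be the union of the inflow edges of all elements, with the weight $|\beta\cdot\mathbf n|$. Define $S$ on $L^2(\Gamma)$ by assigning to each edge the output $S_Kg$ of its upstream element, or zero if there is none. Then $\|S\|\le\gamma$.

**Lemma 3.** *Under the assumptions of Theorem 1(b), every $g\in L^2(\Gamma)$ satisfies*
$$
\|g\|\le14\nu\,\big\||g|-|Sg|\big\| .
$$

*Proof.* Put $\Delta=\||g|-|Sg|\|$ and $\mathcal E=\sum_K\mathcal E_K(g)$. Then
$$
\mathcal E\le\|g\|^2-\|Sg\|^2\le2\|g\|\Delta .
$$
Let $Jg$ be the value of $g$ at the preceding edge crossing of the streamline, or zero if there is none. The flow preserves the edge measure, so $J$ is a contraction in $L^1$ and in $L^2$. Set $a=|g|$ and $d=|a-Ja|$. Lemma 2 gives
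$$
\|d\|\le\Delta+\sqrt{3\mathcal E},\qquad\int_\Gamma Ta^2\le3k\mathcal E,
$$
where $T$ is the transit time through the element being entered.

Almost everywhere on $\Gamma$,
$$
a\le\min_{0\le j<m}J^ja+\sum_{j<m}J^jd\le\Big(\frac1\tau\sum_{j<m}J^j(Ta^2)\Big)^{1/2}+\sum_{j<m}J^jd .
$$
The first inequality follows by telescoping. For the second, either the $m$ transit times sum to at least $\tau$, or the backward streamline has left the domain and the minimum is zero. Taking norms,
$$
\|g\|\le\big(\sqrt{mk/\tau}+m\big)\sqrt{3\mathcal E}+m\Delta\le\sqrt{12\nu\|g\|\Delta}+\nu\Delta\le\tfrac12\|g\|+7\nu\Delta .\qquad\square
$$

*Proof of Theorem 1.* A nonzero block of $LD^{-1}U$ joins the ends of a two-step path that follows the flow. The ends are distinct because each edge is crossed one way. They are nonadjacent by hypothesis. Hence the ILU(0) factorization is
$$
P=(D-L)D^{-1}(D-U),\qquad N=LD^{-1}U. \tag{3.3}
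$$

For small $z$, the series $V(z)=\sum_{j\ge0}z^j(u^{(j+1)}-u^{(j)})$ solves $(P-zN)V=b$. We study this equation for general $z\in\mathbb C$. With $W=V-(1-z)D^{-1}UV$, it becomes
$$
DV=b+LW+UV,\qquad DW=b+LW+zUV .
$$
Call an interior edge *ascending* if the flow crosses it toward the later element, and *descending* otherwise. Count inflow boundary edges as ascending. Let $t$ be the upstream trace of $W$ on ascending edges and of $V$ on descending edges. Let $\phi$ be the upstream trace of $v=D^{-1}b$. Both traces are zero on the inflow boundary.

On $K$ we have $V=v+R_Kt$, and each outflow edge $e'\subset\Gamma$ of $K$ satisfies
$$
t_{e'}=\phi_{e'}+\sum_e z^{\sigma(e,e')}(S_K)_{e'e}\,t_e. \tag{3.4}
$$
The sum is over the inflow edges of $K$. The exponent $\sigma(e,e')$ is one if $e$ is descending and $e'$ is ascending, and is zero otherwise.

Considering only edges in $\Gamma$, call $K$ *forward* if all its inflow edges are ascending or all its outflow edges are ascending. In that case $\sigma(e,e')=1$ exactly when $e$ is descending.

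Call every other element *backward*. Such an element has a descending inflow edge and a descending outflow edge. Since it is a triangle, all its inflow edges or all its outflow edges are descending. In that case $\sigma(e,e')=1$ exactly when $e'$ is ascending.

Let $Z_1$ multiply by $z$ on the descending inflow edges of forward elements. Let $Z_2$ multiply by $z$ on the ascending outflow edges of backward elements. Both are the identity elsewhere. Then (3.4) reads $t=\phi+Z_2SZ_1t$, and $g=Z_1t$ satisfies
$$
g=Z_1\phi+Z_1Z_2Sg. \tag{3.5}
$$
The two sets of edges are disjoint, so $Z_1Z_2$ equals $1$ or $z$ on each edge.

If $b=0$ and $|z|\gamma<1$, then (3.5) gives $g=0$, hence $t=0$ and $V=0$. Thus $P-zN$ is invertible, which proves (a).

For (b), put $\delta=1/(28\nu)$ and let $1\le|z|\le1+\delta$. Equation (3.5) gives
$$
\big||g|-|Sg|\big|\le\delta|Sg|+(1+\delta)|\phi| .
$$
By Lemma 3, $\|t\|\le\|g\|\le(28\nu+1)\|\phi\|$. Taking $b=0$ shows that $P-zN$ is invertible for these $z$ as well.

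For the given right-hand side, (2.3) gives $\|v\|\le\|f\|$ and $\|\phi\|^2\le\frac s2\|f\|^2$. By (2.5), $\|R_K\|^2\le1/(2s)$. Hence
$$
\|V(z)\|\le(14\nu+\tfrac32)\|f\|\le16\nu\|f\|\qquad\text{for }|z|=1+\delta .
$$
Cauchy's estimate bounds the $j$th increment by $16\nu(1+\delta)^{-j}\|f\|$. Summing the tail contributes a factor $(1+\delta)/\delta\le29\nu$. $\square$

Equation (3.5) has a simple interpretation. List the forward elements in increasing order, followed by the backward elements in decreasing order. The edges carrying $z$ are exactly those on which block Gauss–Seidel in this new order uses old data. On these triangulations, ILU(0) therefore has the same nonzero iteration eigenvalues as a Gauss–Seidel method.

The linear dependence on $k/h$ cannot be improved for general orderings. In a red-black ordering, the nonzero eigenvalues of $P^{-1}N$ are the squares of the nonzero Jacobi eigenvalues. For $p=0$ on periodic right triangles, the formulas in [13] then give a spectral radius of $1-O(h/k)$.

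### 3.2. Von Neumann analysis

We now take $\beta$ constant and consider meshes of translates
$$
K_{ij}=K+i\,\mathbf d_1+j\,\mathbf d_2,\qquad0\le i,j<n .
$$
The vector $\mathbf d_1$ points left, and $\mathbf d_2$ points to the row above. In the *natural ordering*, the rows are taken from bottom to top, and each row from left to right.

We fix $K$, $\beta$, $p$ and $k$, and let $n$ grow. After rescaling, this is mesh refinement at a fixed CFL number.

**Definition 4.** A factorization on these meshes is *unstable* if there is $c>0$ such that, for all large $n$:

1. $\|P^{-1}\|\ge e^{cn}$;
2. some $b\ne0$ satisfies $\|q(AP^{-1})b\|>\frac12\|b\|$ for every polynomial $q$ with $q(0)=1$ and $\deg q\le cn$.

The second condition says that GMRES cannot halve the residual in $cn$ steps, even in exact arithmetic.

Identify a mesh function with the polynomial $\sum u_{ij}X^iY^j$. For the velocities used below, the flow never decreases $i$ or $j$. The matrices $A$ and $P$ then act by multiplication by matrix polynomials $A(X,Y)$ and $P(X,Y)$, followed by truncation to $i,j<n$. We denote truncated operators by a subscript $n$. Truncation respects products.

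For $s>0$, the argument for (2.4) shows that $A(X,Y)$ is invertible on the closed bidisc $|X|,|Y|\le1$.

Detecting unstable triangular solves from characteristic roots follows Elman [5]. The use of complex wavenumbers is standard for Toeplitz matrices [17]. The next lemma also extracts a lower bound for GMRES.

**Lemma 5.** *Let $s>0$, let $P(0,0)$ be invertible, and let $|X_0|,|Y_0|<1$.*

*(a) If $Y\mapsto\det P(X_0,Y)$ has a simple zero at $Y_0$, the factorization is unstable.*

*(b) Suppose that $P$ is invertible on the closed bidisc, and that $P^{-1}N$ has an eigenvalue $\lambda$ with $|\lambda|>1$ at $(X_0,Y_0)$. Then there is $c>0$ such that $\|(P_n^{-1}N_n)^j\|\ge\frac12|\lambda|^j$ for all large $n$ and all $j\le cn$.*

*Proof.* We work in the Hilbert space of power series with square-summable coefficients. For a row vector $\psi$ and a point with $|X|,|Y|\le\varrho<1$, the functional $\Phi(u)=\psi\,u(X,Y)$ is bounded. By the Cauchy–Schwarz inequality,
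$$
|\Phi(u)|=O(\varrho^n)\|u\|\qquad\text{if }u_{ij}=0\text{ for all }i,j<n. \tag{3.6}
$$

(a) Let $C=PA^{-1}$, and let $M_0\ge1$ bound $\|C\|$ on the bidisc. By the implicit function theorem, for small $\mu$ the equation $\det(C(X_0,Y)-\mu I)=0$ has a simple analytic root $Y(\mu)$ with $Y(0)=Y_0$. A nonzero row of the adjugate matrix gives an analytic left eigenvector $\psi(\mu)$. The associated functionals satisfy
$$
\Phi_\mu(Cu)=\mu\,\Phi_\mu(u).
$$
Normalize so that $\|\Phi_0\|=1$. Choose $\delta,\varrho\in(0,1)$ such that $\|\Phi_\mu-\Phi_0\|\le\frac1{10}$ and $|X_0|,|Y(\mu)|\le\varrho$ whenever $|\mu|\le\delta$. Choose unit vectors $b$ on the $n\times n$ meshes with $\Phi_0(b)\to1$. They can be taken real when $X_0$ and $Y_0$ are real.

Let $u=P_n^{-1}b$. Since $\Phi_0(Pu)=0$, applying (3.6) to $Pu-b$ gives $|\Phi_0(b)|=O(\varrho^n)(\|u\|+1)$. This proves the first condition of Definition 4.

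Now let $j=\lfloor cn\rfloor$. Suppose that $r=q(C_n^{-1})b$ has norm at most $\frac12$, where $q(0)=1$ and $\deg q\le j$. The polynomial $\tilde q(\mu)=\mu^jq(1/\mu)$ is monic of degree $j$, and
$$
C_n^jr=\tilde q(C_n)b .
$$
Let $M$ be the maximum of $|\tilde q|$ on the circle $|\mu|=\delta$, and choose $\mu$ attaining it. Cauchy's estimates give
$$
M\ge\delta^j,\qquad\|\tilde q(C)\|\le(j+1)M(M_0/\delta)^j .
$$
Apply (3.6) to $C^jr-\tilde q(C)b$ and divide by $M$. This yields
$$
|\Phi_\mu(b)|\le|\Phi_\mu(r)|+O\big((j+1)(M_0/\delta)^j\varrho^n\big).
$$
Choose $c$ so that $(M_0/\delta)^c\varrho<1$. The left side is then at least $0.9-o(1)$, while the right side is at most $0.55+o(1)$, uniformly in $q$. This is a contradiction for large $n$.

(b) Define a normalized $\Phi$ from a left eigenvector for $\lambda$, and choose $b$ as before. Let $M_0\ge1$ bound $\|P^{-1}N\|$ on the bidisc. By (3.6),
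$$
\Phi\big((P_n^{-1}N_n)^jb\big)=\lambda^j\Phi(b)+O(M_0^j\varrho^n).
$$
The last term tends to zero uniformly for $j\le cn$ if $c$ is small. $\square$

### 3.3. Hexagonal meshes

**Theorem 6.** *Consider either the regular hexagonal mesh with $p\in\{1,2\}$, or, for any given $p\ge1$, the hexagonal Voronoi mesh of a suitable lattice depending on $p$. There is a nonempty open set of constant velocities for each of which block ILU(0), in the natural ordering, is unstable for every sufficiently large $k$.*

*Proof.* For $|a|<1$ and $\eta>0$, let $K$ be the hexagon with vertices
$$
(\pm1,\pm1),\qquad(a,\,1+\eta),\qquad(-a,\,-1-\eta).
$$
It tiles the plane with $\mathbf d_1=(-2,0)$ and $\mathbf d_2=(1+a,\,2+\eta)$.

Multiplying $y$ by $\sqrt{(1-a^2)/(2\eta+\eta^2)}$ puts all six vertices on a circle. Each edge then lies on the perpendicular bisector of a lattice vector, so the mesh is a Voronoi mesh. The choice $a=0$, $\eta=1$ gives the regular one. The discretization is affine invariant, so we may work with $K$.

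*The factorization.* Take $\beta=(-\varepsilon,1)$ with $\varepsilon>0$ small. The outflow edges are the left, upper right and upper left edges. Their total fluxes are
$$
2\varepsilon,\qquad1-a-\varepsilon\eta,\qquad1+a+\varepsilon\eta .
$$
Let $B_1,B_2,B_3$ be the corresponding coupling blocks, and put $G=D^{-1}B_1$. Here $D$ denotes the common diagonal block. Then
$$
A=D-XB_1-YB_2-XYB_3,
$$
and $XB_1$ is the only term above the diagonal. Define
$$
\Lambda=D-YB_2-XY(B_3+B_2G),\qquad P=\Lambda D^{-1}(D-XB_1).
$$
Multiplying out gives
$$
P-A=X^2Y(B_3+B_2G)G .
$$
Elements with offset $(2,1)$ are not adjacent, so $P$ is the ILU(0) factorization. The term $B_2G$ is fill that is retained because three hexagons meet at each vertex.

For $s>0$ and $|X|\le1$, the factor $D-XB_1$ is invertible. It therefore suffices to find a simple zero $Y_0\in(0,1)$ of $\det\Lambda$ at $X=1$ and $s=0$. Such a zero persists for $X$ slightly below one, for all small $s>0$, and for nearby velocities. Lemma 5(a) then applies.

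*The root near $Y=1$.* Set $X=1$ and $s=0$. The blocks depend analytically on $\varepsilon$ near zero. At $\varepsilon=0$ and $Y=1$, we have $\Lambda=D-B_2-B_3$.

A null vector $u$ of this matrix has as inflow data a translate of its own outflow trace. Thus $\mathcal E_K=0$, and by (2.5) the inflow trace of $u$ equals these data. The equation then gives $\partial_yu=0$, and matching the traces gives $u(x)=u(x-1-a)$ on an interval. Hence $u$ is constant.

Conversely, the constant $1$ is both a right and a left null vector. The bilinear form $\partial_Y\Lambda$ takes the value $-2$ on the pair $(1,1)$. Therefore $Y=1$ is a simple root, and it continues to a real analytic root $Y_0(\varepsilon)$.

Let $D_0$ be the diagonal block at $\varepsilon=s=0$, and define $u_*\in\mathbb P_p$ by
$$
D_0(u_*,v)=\frac12\int_{-1}^1v(1,y)\,dy\qquad(v\in\mathbb P_p). \tag{3.7}
$$
Write $u_*^+(x)$ for its trace on the two upper edges. Taking $v=1$ shows that $\int_{-1}^1u_*^+\,dx=1$. Also $G1=2\varepsilon u_*+O(\varepsilon^2)$.

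By conservation, $D(1,1)=(B_1+B_2+B_3)(1,1)$. At $Y=1$, the form $\Lambda$ therefore takes on constants the value
$$
B_1(1,1)-B_2(G1,1)=2\varepsilon w+O(\varepsilon^2),\qquad w:=\int_{-1}^au_*^+\,dx .
$$
Differentiating the null vector equation and testing with $1$ gives
$$
Y_0(\varepsilon)=1+w\varepsilon+O(\varepsilon^2). \tag{3.8}
$$
It remains to show that $w<0$.

*The regular hexagon.* Let $a=0$ and $\eta=1$. Problem (3.7) splits into parts that are even and odd in $x$, and the even part contributes $\frac12$ to $w$.

For $p=1$, the odd part is $\frac32x$, so
$$
w=\tfrac12-\tfrac34=-\tfrac14 .
$$
For $p=2$, write the odd part as $c_1x+c_2xy$. The integrals $\int_{-1}^1x^2(2-|x|)^i\,dx$ for $i=0,1,2$ are $\frac23,\frac56,\frac{16}{15}$. Testing with $x$ and $xy$ gives
$$
\tfrac23c_1+\tfrac56c_2=1,\qquad-\tfrac56c_1+\tfrac{16}{15}c_2=0 .
$$
Thus $c_1=\frac{192}{253}$ and $c_2=\frac{150}{253}$, and
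$$
w=\tfrac12-\tfrac12c_1-\tfrac23c_2=-\tfrac{139}{506}.
$$

*General degree.* Problem (3.7) depends continuously on $\eta\ge0$ and remains invertible at $\eta=0$, where $K$ is a square. There, testing with polynomials in $x$ gives
$$
u_*^+=\sum_{i=0}^p\big(i+\tfrac12\big)\mathcal L_i=\tfrac12\big(\mathcal L_p'+\mathcal L_{p+1}'\big),
$$
where $\mathcal L_i$ is the Legendre polynomial of degree $i$. Hence
$$
w=\tfrac12\big(\mathcal L_p(a)+\mathcal L_{p+1}(a)\big).
$$
For $p\ge1$, this nonzero polynomial in $a$ has mean zero on $(-1,1)$, so it is negative for some $a$. For that $a$, we have $w<0$ for all small $\eta>0$. $\square$

The number $w$ is the fraction of the mass entering through the right edge that leaves through the upper left edge. To leading order, the forward solve discards this fraction. For $p=0$ it is positive. At higher degree it can be negative, and the forward solve then creates mass in every row.

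### 3.4. Square meshes

On squares, (3.3) holds again, and the ILU(0) factors obey (2.4). A square can, however, have two inflow and two outflow edges, so the reduction to (3.5) is unavailable.

**Theorem 7.** *Consider square meshes in the natural ordering, and fix $p\ge1$.*

*(a) For $\beta=(-\varepsilon,1)$ with $\varepsilon>0$ sufficiently small, and then for $k$ sufficiently large, there are $\lambda>1$ and $c>0$ such that the ILU(0) iteration matrix satisfies*
$$
\|(P_n^{-1}N_n)^j\|\ge\tfrac12\lambda^j\qquad\text{for all large $n$ and all }j\le cn .
$$

*(b) For every sufficiently large $\ell$, there is a nonempty open set of constant velocities for each of which block ILU($\ell$) is unstable for every sufficiently large $k$.*

*Proof.* Reflect the $x$ axis and take $K=[0,1]^2$. Both velocity components are now positive, and each row is numbered from right to left. The symbol is $A=D-XB_1-YB_2$. In both parts we begin with $s=0$.

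(a) Here $\beta=(\varepsilon,1)$. Write $S=S_K$ and identify opposite edges. Use the index 1 for vertical edges and 2 for horizontal edges. As in (3.4), a nonzero solution of
$$
t_1=X(S_{11}t_1+S_{12}t_2),\qquad t_2=Y(zS_{21}t_1+S_{22}t_2) \tag{3.9}
$$
gives a null vector $R_Kt$ of the symbol $P-zN$. This vector is nonzero, since $R_Kt=0$ would force first $t_1=0$ and then $t_2=0$.

The function $\chi=x-\varepsilon y$ is constant on streamlines. Because $p\ge1$, both $S$ and $S^*$ transport $1$ and $\chi$ exactly. For small real $\xi$ and $\omega$, put
$$
z=e^{-i\omega},\qquad zX=e^{-i\xi},\qquad Y^{-1}=\mu e^{-i\varepsilon\xi},\qquad(zt_1,t_2)=e^{i\xi\chi}g .
$$
Let $S^\xi=e^{-i\xi\chi}Se^{i\xi\chi}$, where $\chi$ is evaluated on the actual outflow and inflow edges. Then (3.9) becomes
$$
(g_1,\mu g_2)=S^\xi g+(e^{i\omega}-1)\,(S^\xi_{11}g_1,\,0). \tag{3.10}
$$

As in the proof of Theorem 6, a fixed point of $S$ comes from a periodic polynomial in $\chi$, and so is constant. The constant is also a left null vector of $I-S$, and it pairs nontrivially with $(0,1)$. Thus $\mu=1$ is a simple root at $\xi=\omega=0$. It continues analytically, with a solution $g$ normalized by $\langle1,g_2\rangle=1$. Pairings here are bilinear and carry the flux weight.

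We have $S^\xi1=1+O(\xi^2)$, and the same holds for the transpose. Differentiating (3.10) in $\xi$ at the origin and pairing with $1$ gives $\partial_\xi\mu=0$. Then $\partial_\xi g$ is constant, and it vanishes by the normalization. Hence $g=1+O(\xi^2+|\omega|)$.

Moreover, $\langle1,(S^\xi-I)1\rangle=O(|\xi|^3)$, because its coefficient of $\xi^2$ is
$$
\|\chi\|_+^2-\tfrac12\|\chi\|_+^2-\tfrac12\|\chi\|_-^2=0 .
$$
Pairing (3.10) with $1$ and taking real parts now gives
$$
\operatorname{Re}\mu=1+\kappa\,\xi\omega+O(\omega^2+|\xi|^3),\qquad\kappa=\langle\chi,S_{11}1\rangle_+-\langle1,S_{11}\chi\rangle_+. \tag{3.11}
$$

We claim that $\kappa\neq0$ for small $\varepsilon$. The vertical edges have weight $\varepsilon$, and $S_{11}=O(\varepsilon)$. Also $\chi=O(\varepsilon)$ on the left edge and $\chi=1+O(\varepsilon)$ on the right edge. Therefore
$$
\kappa=\varepsilon^2\int_0^1u_*(1,y)\,dy+O(\varepsilon^3),
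$$
where $u_*$ solves the local problem with velocity $(0,1)$ and right side $v\mapsto\int_0^1v(0,y)\,dy$. This problem decouples in Legendre polynomials:
$$
u_*=\sum_{i=0}^p(-1)^i(2i+1)\,\mathcal L_i(2x-1)\,q_i(y),\qquad q_i=y\ \ (i<p),\quad q_p=1 .
$$
The integral equals $(-1)^p(3p+2)/2$, which proves the claim.

Fix such an $\varepsilon$. In (3.11), take $\omega=\delta\kappa\xi$, with $\delta>0$ small and then $\xi\ne0$ small. This gives $|\mu|>1$, so the determinant of (3.9) has a simple root with $|Y|<1$ and $|X|=|z|=1$. The root stays inside the unit disc when $|X|$ and $|z|$ are decreased slightly and $s>0$ is small. Lemma 5(b), with the eigenvalue $1/z$, completes the proof of (a).

(b) Put $G=D^{-1}B_1$ and
$$
\Lambda=D-YB_2\sum_{i=0}^\ell(XG)^i,\qquad P=\Lambda D^{-1}(D-XB_1).
$$
Then $P-A=X^{\ell+1}YB_2G^{\ell+1}$. For $i\ge0$, the offset $(i,1)$ belongs to the ILU($\ell$) pattern exactly when $i\le\ell$. So $P$ is the ILU($\ell$) factorization. As in Theorem 6, it suffices to show that
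$$
H_\ell=\sum_{i=0}^\ell G^iD^{-1}B_2
$$
has a simple real eigenvalue greater than one.

Take $\beta=(1,\varepsilon)$ with $\varepsilon=\theta/\ell$, where $\theta>0$ is fixed. Write $D=D_1+\varepsilon D_2$ and $B_2=\varepsilon B_2'$. Let $\Pi$ be the orthogonal projection of $\mathbb P_p$ onto the polynomials in $y$ alone. On that subspace, $E=\Pi D_2$ is the one-dimensional DG operator,
$$
(Eq,r)=\int_0^1q'r\,dy+q(0)r(0).
$$
At $\varepsilon=0$, the matrix $G$ is the projection $G_0u=u(1,\cdot)$. Testing with polynomials in $y$ shows that $G_0D_1^{-1}=\Pi$. Since $G=(I+\varepsilon D_1^{-1}D_2)^{-1}G_0$, we obtain
$$
G^i=G\big(I-\varepsilon E+O(\varepsilon^2)\big)^{i-1}G_0\qquad(i\ge1).
$$
It follows that
$$
H_\ell\to H=\int_0^\theta e^{-\sigma E}\,d\sigma\;\Pi B_2'\qquad\text{as }\ell\to\infty .
$$
Since $\Pi B_2'u=\big(\int_0^1u(x,1)\,dx\big)E1$, the matrix $H$ has rank at most one. Its trace is $1-F(\theta)$, where
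$$
F(\theta)=(e^{-\theta E}1)(1).
$$
It therefore suffices to show that $F$ takes a negative value.

The Laplace transform of $F$ is $\hat F(\lambda)=(1-r(\lambda))/\lambda$, where $r$ is the amplification factor of DG for $q'+\lambda q=0$. This factor is the Padé approximant of $e^{-\lambda}$ with numerator degree $p$ and denominator degree $p+1$ [9]. It is irreducible [7], and its denominator is proportional to
$$
Q(\lambda)=\frac1{p!}\int_0^\infty\sigma^p(\sigma+\lambda)^{p+1}e^{-\sigma}\,d\sigma=\lambda^{p+1}+(p+1)^2\lambda^p+\cdots .
$$
The roots of $Q$ have mean $-(p+1)$, so some root has real part at least $-(p+1)$.

On the other hand, $Q(\lambda)$ is the moment of order $p+1$ of $\zeta+\lambda$, where $\zeta$ is a gamma variable of shape $p+1$. For real $\lambda\ge-(p+1)$, the first cumulant of $\zeta+\lambda$ is nonnegative and all higher cumulants are positive. Since $p+1\ge2$, the moment-cumulant formula gives $Q(\lambda)>0$.

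Thus no rightmost pole of $\hat F$ is real. If $F$ were nonnegative, we would have $|\hat F(\lambda)|\le\hat F(\operatorname{Re}\lambda)$ to the right of these poles. Letting $\lambda$ approach one of them gives a contradiction. $\square$

## 4. Examples and extensions

### 4.1. The size of the growth

For $p=1$ on regular hexagons, retaining the mass term in (3.8) gives
$$
Y_0=1-\tfrac14\varepsilon+3s+O(\varepsilon^2+s^2).
$$
The rows are three units apart in the coordinates of that proof. For small $\varepsilon$, this root therefore enters the unit disc when one time step spans about $4/\varepsilon$ rows. This is well beyond the time steps used in the high-order experiments of [13].

A stronger instability can be computed exactly. Take $p=1$, $s=0$, the square $[-1,1]^2$, and the reflected velocity $(1,3)$. Prescribe the inflow data $a_0+a_1y$ on the left and $b_0+b_1x$ at the bottom. The local solution $u_0+u_1x+u_2y$ has
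$$
u_1=\frac{57(b_0-a_0)-3a_1+67b_1}{144},\qquad u_2=\frac{3(a_0-b_0)+a_1-b_1}{16},\qquad u_0=a_0+2u_1-b_1 .
$$
The ILU(1) forward solve retains the paths with zero or one horizontal step per row. At $X=1$, it maps $(b_0,b_1)$ from one row to the next by
$$
\frac1{384}\begin{pmatrix}411&9\\-27&119\end{pmatrix}.
$$
The largest eigenvalue is $(265+\sqrt{21073})/384\approx1.068$. Over 500 rows, this mode is amplified by about $2\times10^{14}$. In particular, the conclusion of Theorem 7(b) already holds for $p=\ell=1$.

As $(a,\eta)\to(-1,0)$, the hexagons of Section 3.3 tend to squares, and their ILU(0) factors tend to these ILU(1) factors. Nearly the same growth therefore occurs for ILU(0) on the Voronoi meshes of lattices arbitrarily close to the Cartesian lattice.

### 4.2. Compressible Euler equations

Linearize the Euler equations about a uniform state with velocity $\beta$, and use the Roe flux with zero exterior state on the boundary. In scaled pressure, velocity and entropy variables, the entropy perturbation decouples and satisfies the scalar scheme of Section 2. Block ILU respects this direct sum. In the settings of Theorems 6 and 7(b), the factorization of the linearized Euler matrix therefore either encounters a singular pivot or is unstable.

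Singular pivots can be ruled out for ILU(0) on meshes without three pairwise adjacent elements. Consider any symmetric hyperbolic system with constant coefficients, with normal flux matrix $\mathcal A_{\mathbf n}$ and numerical flux
$$
\tfrac12\mathcal A_{\mathbf n}(u^{\rm int}+u^{\rm ext})+\tfrac12Q_e(u^{\rm int}-u^{\rm ext}).
$$
Assume that $Q_e$ is symmetric positive semidefinite on each edge $e$, and that $u^{\rm ext}=0$ on the boundary. This includes the Roe and Lax–Friedrichs fluxes.

**Proposition 8.** *If no three elements are pairwise adjacent, block ILU(0) for such a system exists for every degree, time step and ordering. Its pivots satisfy $\|\tilde D_K^{-1}\|\le k$.*

*Proof.* Only the diagonal blocks are modified:
$$
\tilde D_K=D_K-\sum_{J<K}A_{KJ}\tilde D_J^{-1}A_{JK}.
$$
Integration by parts gives $D_K(u,u)=s\|u\|^2+\frac12\sum_{e\subset\partial K}\int_eQ_eu\cdot u$. We show by induction that $\tilde D_K(u,u)$ is at least the same expression with the edges shared with earlier elements omitted.

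Let $J<K$ share the edge $e$ with $K$, and put $v=-\tilde D_J^{-1}A_{JK}u$. The correction from $J$ to $\tilde D_K(u,u)$ is
$$
\begin{aligned}
(A_{KJ}v,u)&=(A_{KJ}v,u)+(A_{JK}u,v)+\tilde D_J(v,v)\\
&\ge-\int_eQ_eu\cdot v+\frac12\int_eQ_ev\cdot v\ \ge\ -\frac12\int_eQ_eu\cdot u .
\end{aligned}
$$
This closes the induction and gives $\tilde D_K(u,u)\ge s\|u\|^2$. $\square$

## 5. Conclusions

For high-order upwind DG, the element shape can determine whether block ILU(0) is usable. On the triangulations of Theorem 1, the iteration converges for every ordering, and under the transit-time assumptions its rate bound does not depend on the degree. On hexagons, ILU(0) retains fill between neighboring elements. Under the conditions of Theorem 6, this makes the forward solve exponentially unstable and GMRES slower than block Jacobi by an unbounded factor.

Dropping that fill, that is, using (3.3) on a polygonal mesh, restores the bounds (2.4) for scalar advection. Theorem 7(a) shows that stable factors alone do not prevent growth in the stationary iteration.

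We have not settled the regular hexagonal mesh for $p\ge3$, unstructured polygonal meshes, or adaptive orderings such as minimum discarded fill [14]. It also remains open whether Theorem 1 extends to velocities whose normal component changes sign along an edge, or to coupled hyperbolic systems. In three dimensions, a tetrahedron can have two inflow and two outflow faces, so a different argument is needed except on special meshes such as those of [1].
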